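# One Actuator and One Sensor for Coupled Wave PDEs on a Cable of Varying Length: A Construction and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Krstic control the two coupled waves of a deep-sea construction cable with two forces and two velocity sensors. We determine how far these numbers can be reduced by moving the winch. We assume smooth coefficients, distinct wave speeds, an invertible payload coupling, oblique force and sensor directions, and a rest length whose round-trip times $\tau_1,\tau_2$ have an irrational ratio. For every $T>\tau_1+\tau_2$ we construct an arbitrarily small smooth motion under which one force gives exact controllability in time $T$. If one explicit exceptional mode is absent, one sensor gives exact observability of the vibration, and a scalar output feedback removes it in time $2T$. For small motions the threshold $\tau_1+\tau_2$ is sharp. The saving of an actuator survives $C^1$-small changes of the motion, but the saving of a sensor need not. For constant coefficients satisfying two equalities, and for a Baire-generic motion, no noise-continuous feedback from one sensor improves on the natural damping rate, even with two forces.

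**Index Terms:** wave PDE, time-varying domain, boundary control, underactuation, output feedback.

## I. Introduction

*a) Cables of varying length.* A construction vessel lowers a payload on a cable whose longitudinal and lateral waves are coupled. Wang and Krstic [1] model it by two wave PDEs on $0<x<l(t)$ with an ODE at the lower end. Building on [2], they design an exponentially stabilizing backstepping controller with one force and one sensor per wave. Distinct speeds and varying length enter there as features to be accommodated. Here they are used together to replace hardware.

*b) Two waves and one input on a fixed domain.* Two strings driven from a common endpoint are not simultaneously exactly controllable, and their reachable states depend on the ratio of the lengths [3]. Frequency criteria for time-invariant hyperbolic systems, with the sum of the travel times as control time, are given in [4]. For a two-speed composite beam, a force on one member never gives exact controllability [5].

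*c) Moving actuators and boundaries.* Motion of a point actuator can restore exact controllability of one string [6]. The closest work is that of Haak and Hoang [7]. They observe one string at an interior point, under monotonicity assumptions on the boundary motion. They also treat an uncoupled pair, one fixed and one expanding, in large time. The idea that a Doppler change of amplitude prevents two signals from cancelling appears in their proof of Theorem 2.3.

*d) Contribution.* All results concern the general plant of [1] under Assumptions 1 and 2 below. The first three require an irrational ratio $\tau_1/\tau_2$.

- *Every* nonconstant subsonic motion containing a pause longer than $\tau_1+\tau_2$ makes one force sufficient up to finite codimension (Theorem 1).
- An arbitrarily small smooth motion removes that codimension. Unless one explicit mode is present, it also makes one sensor sufficient for finite-time vibration suppression (Theorems 2 and 3). The couplings need not be small.
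- Small motions cannot lower the time $\tau_1+\tau_2$. At constant length, one force cannot regulate both the vibration and the payload position (Theorem 4).
- For balanced constant-coefficient plants and generic motions, one sensor cannot improve the decay rate (Theorem 5). The actuator has no such fragility.

**Table I. Comparison with related results.**

| | Length | Coupled, with payload | Channels | Conclusion |
|---|---|---|---|---|
| [1] | prescribed | yes | 2 forces, 2 sensors | exponential decay |
| [3] | constant | no | 1 input | no exact controllability |
| [7] | monotone or expanding | no | 1 sensor | observability |
| Theorem 3 | designed, nearly constant | yes | 1 force, 1 sensor | finite-time decay |
| Theorem 5 | generic | yes (balanced) | 2 forces, 1 sensor | bound on the decay rate |

We use defect measures as in [8], compactness–uniqueness as in [9], and compactness of couplings between distinct speeds as in [10], [11]. Theorem 5 exploits the amenability of the affine group of the line, which also obstructs one-dimensional affine constructions of expanders [12].

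*e) Organization.* Section II states the problem. Section III treats high frequencies, Section IV constructs the motion, and Section V closes the loop. Section VI proves the lower bounds, and Section VII returns to the vessel.

*f) Notation.* States carry the $L^2\times$ Euclidean norm. They are extended by zero in $x$ when lengths are compared. Weak convergence is written $\rightharpoonup$.

## II. Problem Formulation

### A. General plant

Let $q=(u,w)^T$ and $Q=\mathrm{diag}(c_1,c_2)$. The general plant of [1], with its two inputs held in a fixed ratio and with one measurement, is

$$
\begin{aligned}
q_{tt}&=Q(x)^2q_{xx}+D_1(x)q_x+D_2(x)q_t,\qquad 0<x<l(t),\\
q_{tt}(0,t)&=E_1q_t(0,t)+E_2q_x(0,t),\\
q_x(l(t),t)&=b(l(t))U(t),\qquad y(t)=a^Tq_t(l(t),t).
\end{aligned}\tag{1}
$$

Both $U$ and $y$ are scalar.

**Assumption 1.** The coefficients are $C^\infty$ on $[0,L]$, with $c_i>0$ and $c_1\ne c_2$ everywhere.

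**Assumption 2.** $\det E_2\ne0$, $a_1a_2\ne0$, and $b_1b_2\neq0$ everywhere.

Motions belong to

$$\mathcal L=\{l\in C^1(\mathbb R):\ \inf l>0,\ \sup l<L,\ \sup|\dot l|<\min_{i,x}c_i(x)\},$$

with the uniform $C^1$ norm. The motion is known to the controller. For a rest length $l_0\in(0,L)$ put

$$\theta_i(x)=\int_0^x\frac{ds}{c_i(s)},\qquad \tau_i=2\theta_i(l_0),\qquad T_*=\tau_1+\tau_2 .$$

We call $l_0$ *nonresonant* if $\tau_1/\tau_2\notin\mathbb Q$.

Two further definitions concern only the sensor. The plant is *balanced at $l_0$* if $\beta_1=\beta_2$ and $\gamma_1=\gamma_2$, where

$$\beta_i=\frac1{\theta_i(l_0)}\int_0^{l_0}\frac{D_{2,ii}}{c_i}dx,\qquad
\gamma_i=\frac{D_{2,ii}-\beta_i+D_{1,ii}/c_i-c_i'}{2c_i}\Big|_{x=l_0}.\tag{2}$$

Next let $a^\perp=(a_2,-a_1)^T$ and

$$\kappa=\frac{a^TQ^{-1}D_2a^\perp}{a^TQ^{-1}a^\perp}\Big|_{x=l_0}.$$

Solve the ODE

$$v'=\kappa s,\quad Q^2s'+D_1s+(D_2-\kappa)v=0,\quad v(l_0)=a^\perp,\quad s(l_0)=0 .$$

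Set $\iota=1$ if $(\kappa-E_1)v(0)=E_2s(0)$, and $\iota=0$ otherwise. Thus $\iota=1$ means that $(q_t,q_x)=e^{\kappa t}(v,s)$ is a free mode at length $l_0$. This is the exceptional mode.

### B. Reformulated plant and its adjoint

Put $p=q_t-Qq_x$, $r=q_t+Qq_x$, $X=q(0,t)$ and $V=q_t(0,t)$. Then

$$p_t+Qp_x=r_t-Qr_x=T_+r+T_-p,\qquad T_\pm=\tfrac12\big(D_2\pm(D_1-QQ')Q^{-1}\big).$$

The boundary conditions are $p(0,t)=2V-r(0,t)$ and $r=p+2QbU$ at $x=l(t)$. The payload obeys $\dot X=V$ and $\dot V=E_1V+E_2Q(0)^{-1}(r(0,t)-V)$.

We call $z=(p,r,V)$ the *vibration*. The plant is *exactly controllable* on $[0,T]$ if inputs in $L^2(0,T)$ join any two values of $(z,X)$. It is *exactly observable* if $\|z(0)\|\le C\|y\|_{L^2(0,T)}$ when $U=0$.

**Remark 1.** A rigid translation produces no velocity, so velocity sensors cannot determine $X(0)$. For the same reason, the observability half of Assumption 5 in the arXiv version of [1] cannot hold. We do not use it.

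Both properties will be studied through the systems $\Sigma_\nu$, $\nu\in\{0,1\}$, with state $z=(p,r,W)$:

$$
\begin{aligned}
&(p_t+Qp_x,\ r_t-Qr_x)=M(x)(p,r),\\
&p(0,t)=GW-r(0,t),\qquad \dot W=AW+Br(0,t),\\
&\phi(t):=(Q-\dot l)^\nu p=(Q+\dot l)^\nu r\quad\text{at }x=l(t),\\
&y=g(l)^T\phi .
\end{aligned}\tag{3}
$$

In both systems $(A,G)$ is observable and $g_1g_2\ne0$.

The system $\Sigma_0$ is the free plant, with $W=V$, $G=2I$ and $g=a$.

The system $\Sigma_1$ is the adjoint of the full plant. Write the latter with $W=(X,V)$ and matrices $M,A,B,G$. The pair $(A,B)$ is controllable because $E_2$ is invertible. The adjoint is

$$
\begin{aligned}
&\partial_t(\tilde p,\tilde r)+\partial_x(Q\tilde p,-Q\tilde r)=-M^T(\tilde p,\tilde r),\\
&\tilde p(0,t)=Q(0)^{-1}B^T\tilde W-\tilde r(0,t),\\
&\dot{\tilde W}=-(A+BG)^T\tilde W+G^TQ(0)\tilde r(0,t),
\end{aligned}
$$

with the upper boundary condition of (3) for $\nu=1$. It has the form (3), and its ODE pair is observable. Integration by parts shows that its pairing with the plant state has time derivative $(2Qb)^T\phi\,U$. We therefore take $g=2Qb$. Exact controllability of (1) is then equivalent to exact observability of $\Sigma_1$.

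**Lemma 1.** For $l\in\mathcal L$, the plant and the systems (3) are well posed forward and backward in time. On bounded time intervals, the data bound the state, the $L^2$ boundary traces, and the $L^2$ trace of each component on characteristics of the other families. These bounds are locally uniform in $l$. If $l_n\to l$ in $\mathcal L$ and $z_n(0)\rightharpoonup z(0)$, the solutions of (3) and their boundary traces converge weakly.

The proof is in the Appendix.

## III. High-Frequency Analysis

### A. Round-trip maps

A wave of family $i$ that leaves the top at time $t$ returns at time $F_i(t)$, where

$$F_i(t)-\theta_i\big(l(F_i(t))\big)=t+\theta_i(l(t)).$$

The map $F_i$ is a $C^1$ diffeomorphism of $\mathbb R$. With $t'=F_i(t)$,

$$F_i'(t)=\frac{1+\dot l(t)/c_i(l(t))}{1-\dot l(t')/c_i(l(t'))}.$$

The *decoupled system* is obtained from (3) by keeping only the diagonal of $M$, deleting the ODE and setting $W=0$. For a decoupled solution $z^0$, put $f_i=g_i(l)\phi_i^0$. Its output is $f_1+f_2$. Integration along one round trip gives

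$$F_i'(t)^\nu f_i(F_i(t))=-\rho_i\big(l(t),l(F_i(t))\big)\,f_i(t),\tag{4}$$

where $\rho_i$ is a smooth positive function of two lengths. For $\Sigma_0$,

$$\rho_i(x,x')=\exp\Big(\int_0^x\frac{T_{+,ii}}{c_i}+\int_0^{x'}\frac{T_{-,ii}}{c_i}\Big).\tag{5}$$

Conversely, every pair in $L^2_{\rm loc}$ satisfying (4) comes from a decoupled solution, and

$$\|z^0(t)\|\simeq\sum_i\|f_i\|_{L^2(t,F_i(t))}.\tag{6}$$

The constants in (6) are independent of $t$ and locally uniform in $l$.

**Lemma 2.** Let $l_n\to l$ in $\mathcal L$, and let $z_n$ solve (3) for $l_n$ with $z_n(0)\rightharpoonup0$. Let $z_n^0$ be the decoupled solution with the same initial $(p,r)$. Then $z_n-z_n^0\to0$ uniformly on bounded time intervals, boundary traces included.

The proof is in the Appendix.

### B. Silent sequences

A sequence as in Lemma 2 is *silent* on an open interval if its outputs tend to zero in $L^2$ there. For fixed $l$, the map $z(0)\mapsto y$ has closed range and finite-dimensional kernel exactly when every silent sequence satisfies $z_n(0)\to0$.

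For a silent sequence, Lemma 2 gives $f_{n,2}=-f_{n,1}+o(1)$ in $L^2$. After passing to a subsequence, $f_{n,1}^2dt$ and $f_{n,2}^2dt$ converge vaguely to the same finite measure $\mu$. Square (4) and pass to the limit, noting that the weights converge locally uniformly. This yields

$$\mu(F_i(E))=\int_E\rho_i^2\,(F_i')^{1-2\nu}\,d\mu,\qquad i=1,2,\tag{7}$$

whenever $E$ and $F_i(E)$ lie in the interval of silence.

Define $\beta_i$ by $\rho_i(l_0,l_0)^2=e^{\beta_i\tau_i}$. For $\Sigma_0$ this agrees with (2). A *pause* is a bounded open interval, longer than $T_*$, on which $l$ equals a nonresonant length $l_0$.

**Lemma 3.** If a sequence is silent on a pause $I$, then $\mu=Ke^{\beta_1t}dt$ on $I$ for some $K\ge0$. If $K>0$, then $\beta_1=\beta_2$. If $K=0$, then $z_n(0)\to0$ along the subsequence.

*Proof.* On any $S=[s,s+T_*)\subset I$ define

$$R(t)=\begin{cases}t+\tau_1,&t<s+\tau_2,\\ t-\tau_2,&t\ge s+\tau_2.\end{cases}\tag{8}$$

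This is the irrational rotation by $\tau_1$ modulo $T_*$. By (7), the first branch preserves $\tilde\mu=e^{-\beta_1t}\mu$, and the second multiplies it by $e^{(\beta_1-\beta_2)\tau_2}$.

Since $R$ is a bijection of $S$, either this factor is $1$ or the second branch carries no mass. In both cases $\tilde\mu$ is $R$-invariant, so it is a multiple of Lebesgue measure. In the second case the multiple is zero. Varying $s$ gives the formula on all of $I$. The last assertion follows from (6). ∎

Call a length $l_1$ *tuned* if

$$(\theta_1-\theta_2)(l_1)+(\theta_1-\theta_2)(l_0)\equiv m\tau_1\pmod{T_*}\quad\text{for some odd }m>0.\tag{9}$$

Tuned lengths are dense, because $\theta_1-\theta_2$ is strictly monotone and $2\tau_1/T_*$ is irrational.

**Lemma 4.** Let $I\subset(0,T)$ be a pause of $l$. Every sequence silent on $(0,T)$ satisfies $z_n(0)\to0$ in each of the following cases.

1. $\nu=1$, and $l$ is not constant on $[0,T]$.
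2. $\nu=0$, the plant is not balanced at $l_0$, and $l\not\equiv l_0$ between time $0$ and $I$.
3. $\nu=0$, and $l$ equals a tuned length on an interval $J\subset(0,T)$ with $F_1(J)\cup F_2(J)\subset[s,s+T_*)\subset I$ for some $s$.

*Proof.* Suppose $K>0$ for some subsequence, and write $\beta=\beta_1=\beta_2$. Enlarge $I$ to a maximal pause $(t_1,t_2)\subset(0,T)$.

Assume first that $t_1>0$. For $t$ slightly below $t_1$ we have $F_i(t)=t+\theta_i(l(t))+\theta_i(l_0)\in I$. By (7), the measure $\mu$ has there the density

$$Ke^{\beta t}\Big[\big(1+\dot l/c_i(l)\big)^\nu H_i(l)\Big]^2,\qquad H_i(x)=\frac{e^{\beta(\theta_i(x)+\theta_i(l_0))/2}}{\rho_i(x,l_0)},$$

for both values of $i$. Note that $H_i(l_0)=1$. Comparing the two expressions gives

$$(1+\dot l/c_1)^\nu H_1(l)=(1+\dot l/c_2)^\nu H_2(l).\tag{10}$$

*Case 1.* Equation (10) reads $(H_1/c_1-H_2/c_2)\dot l=H_2-H_1$. Since $c_1\ne c_2$, it implies $|\dot l|\le C|l-l_0|$ near $t_1$. Gronwall's inequality gives $l=l_0$ just before $t_1$, contradicting maximality.

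If $t_1=0$, then $t_2<T$. Apply (7) with $F_i^{-1}$ just after $t_2$. This gives (10) with $-\dot l$ in place of $\dot l$ and with $H_i(x)=\rho_i(l_0,x)e^{-\beta(\theta_i(x)+\theta_i(l_0))/2}$. The same contradiction follows.

*Case 2.* By (5), $H_i'(l_0)=-\gamma_i$. These derivatives differ, since $\beta_1=\beta_2$ and the plant is not balanced. So (10) again forces $l=l_0$ just before $t_1$.

*Case 3.* Write $f_n=f_{n,1}$. It satisfies both relations (4) up to $o(1)$ in $L^2$. On $J$ they give $f_n\circ F_1=\lambda_+f_n\circ F_2+o(1)$ with a constant $\lambda_+>0$.

By (9), $F_1=R^m\circ F_2$ on $J$. Each step of $R$ multiplies $f_n$ by a negative constant, and $m$ is odd. Hence $f_n\circ F_1=\lambda_-f_n\circ F_2+o(1)$ with a negative step function $\lambda_-$. Thus $f_n\to0$ on $F_2(J)$, and $K=0$. ∎

**Theorem 1.** Let $l\in\mathcal L$ be nonconstant on $[0,T]$ and have a pause in $(0,T)$. Then the states $(z,X)$ reachable from rest at time $T$ form a closed subspace of finite codimension.

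*Proof.* By Lemma 4(1), the adjoint of the input-to-state map has closed range and finite-dimensional kernel. ∎

## IV. Trajectory Design

### A. The remaining modes

Let $\mathcal F_0=\mathbb Re^{\kappa t}$ and $\mathcal F_1=\{0\}$. Put $\iota_0=\iota$ and $\iota_1=0$. A *frozen solution* is a solution of (3) on $\mathbb R$ with $l\equiv l_0$.

**Lemma 5.** Let $l_0$ be nonresonant, and let $I,J$ be bounded open intervals with $|I|>T_*$. The frozen solutions with $y=0$ on $I$ and $\phi_1|_J\in\mathcal F_\nu$ form a space of dimension at most $\iota_\nu$. Only the zero solution among them has $\phi_1|_J=0$.

*Proof.* We first show that the space is finite-dimensional. Otherwise it contains an orthonormal sequence with $\phi_{n,1}=0$ on $J$. This sequence is silent on $I$. By Lemma 2 and (4), $f_{n,1}\to0$ on each translate $J+j\tau_1$, and one of these meets $I$. So $K=0$, and Lemma 3 gives a contradiction.

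Let $N_\delta$ be the same space after both intervals are shortened by $\delta$ at each end. For small $\delta$ these spaces are finite-dimensional and increase with $\delta$. Hence $N_\delta=N_{\delta'}$ for some $\delta<\delta'$. Small time translations map $N_\delta$ into $N_{\delta'}$, so $N_\delta$ is invariant under all translations.

The traces of its elements are therefore exponential polynomials, and the two conditions hold on all of $\mathbb R$. Thus $\phi=0$ if $\nu=1$, and $\phi=ce^{\kappa t}a^\perp$ if $\nu=0$.

The map $z\mapsto\phi$ is injective on $N_\delta$. Otherwise its kernel contains, after complexification, a mode $e^{\lambda t}(p,r,W)$ with $p(l_0)=r(l_0)=0$. Uniqueness for ODEs in $x$ gives $p=r=0$. Then $GW=0$ and $AW=\lambda W$, so $W=0$.

Finally, suppose $c\neq0$. Injectivity gives $z(t)=e^{\kappa t}z(0)$, which is the exceptional mode, so $\iota=1$. ∎

**Lemma 6.** Let $z$ be a frozen solution, $J$ a bounded open interval, $k\ge1$ and $\varepsilon>0$. Suppose $\phi_1|_J\notin\mathcal F_\nu$. Then there is $l\le l_0$, with $l-l_0\in C_c^\infty(J)$ and $\|l-l_0\|_{C^k}<\varepsilon$, such that the solution agreeing with $z$ before $J$ has nonzero output on $J$.

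*Proof.* Suppose the output vanishes for all such $l$, including $l\equiv l_0$. On a slightly shorter interval, the same holds for small time translates of $z$, and hence for its time mollifications. These are smooth in $t$, and by the equations also in $x$. Since $\mathcal F_\nu$ is closed, it suffices to prove $\phi_1|_J\in\mathcal F_\nu$ for smooth $z$.

Fix $t_0\in J$ and a nonzero $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$. For small $h$ take

$$l(t)=l_0-h^{k+1}\chi\big((t-t_0)/h\big).$$

Write the perturbed solution as $z+e$ on $x\le l(t)$. The correction $e$ vanishes at time $t_0-h$. It is driven by the boundary defect

$$d(t)=\big[(Q-\dot l)^\nu p-(Q+\dot l)^\nu r\big](l(t),t).$$

Since $p=r$ at $x=l_0$, we have $d=O(h^{k+1-\nu})$. For $|t-t_0|\le h$ the correction has not reached $x=0$, and integration along characteristics gives

$$\sup|e^p|\le Ch\sup|e|,\qquad \sup|e^r|\le C\sup|d|+Ch\sup|e|.$$

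Hence $e^p=O(h^{k+2-\nu})$. The output is $g(l)^T(Q(l)-\dot l)^\nu(p+e^p)$, and the frozen output $g^TQ^\nu p(l_0,t)$ vanishes. Evaluate at $t=t_0+h\xi$.

For $\nu=1$ we obtain

$$0=h^k\chi'(\xi)\,g^Tp(l_0,t_0)+O(h^{k+1}).$$

Thus $g^Tp=g^TQp=0$ at $(l_0,t_0)$. Since $g_1g_2(c_1-c_2)\ne0$, we get $\phi(t_0)=0$.

For $\nu=0$ we obtain

$$0=-h^{k+1}\chi(\xi)\,a^Tp_x(l_0,t_0)+O(h^{k+2}).$$

At $x=l_0$ the equation gives $Qp_x=D_2\phi-\dot\phi$, and $\phi$ is parallel to $a^\perp$. Hence $a^Tp_x=0$ means $\dot\phi=\kappa\phi$. ∎

### B. Construction of the motion

**Theorem 2.** Let $l_0$ be nonresonant, $T>T_*$, $k\ge1$ and $\varepsilon>0$. There are a smooth $T$-periodic $l_*\in\mathcal L$ with $\|l_*-l_0\|_{C^k}<\varepsilon$, and a ball $\mathcal U\subset\mathcal L$ centered at $l_*$, such that the following hold on $[0,T]$.

1. For every $l\in\mathcal U$, the plant is exactly controllable by the scalar input $U$.
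2. For every $l\in\mathcal U$, it is exactly observable from the two velocities $q_t(l(t),t)$.
3. For $l=l_*$, the map $z(0)\mapsto y$ has closed range and a kernel of dimension at most $\iota$. In particular, the plant is exactly observable from $y$ if $\iota=0$.
4. If $\iota=0$ and the plant is not balanced at $l_0$, it is exactly observable from $y$ for every $l\in\mathcal U$.

The constants are uniform on $\mathcal U$.

*Proof.* *Step 1: a tuned hold.* Choose $0<\delta<\frac12\min\tau_i$ with $T-3\delta>T_*$. Take $\chi_0\in C_c^\infty(0,\delta)$ equal to $1$ on an interval $J$, and a tuned $l_1\ne l_0$ close to $l_0$. Put

$$l^0=l_0+(l_1-l_0)\chi_0,\qquad \|l^0-l_0\|_{C^k}<\varepsilon/2 .$$

Then $I=(\delta,T-\delta)$ is a pause, and $F_i(J)\subset(\tau_i,\tau_i+\delta)\subset[2\delta,2\delta+T_*)\subset I$. By Lemma 4(1) and 4(3), the solutions of $\Sigma_\nu$ with zero output on $(0,T-\delta)$ form a finite-dimensional space $N_\nu$.

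*Step 2: finitely many pulses.* Choose consecutive disjoint open intervals $J_1,\dots,J_n$ compactly inside $(T-\delta,T)$, where $n=\dim N_0+\dim N_1$. Consider the maps

$$P_{\nu,j}:N_\nu\to L^2(J_j)/\mathcal F_\nu,\qquad z(0)\mapsto\phi_1|_{J_j}.$$

For the motion $l^0$, Lemma 5 gives $\dim\ker P_{\nu,j}\le\iota_\nu$. Rank is lower semicontinuous under weak convergence. So, by Lemma 1, these bounds persist under all modifications of $l^0$ on $\bigcup J_j$ whose $C^k$ norm is below some $\varepsilon'<\varepsilon/2$.

Treat $J_1,\dots,J_n$ in order. Suppose that, for some $\nu$, the elements of $N_\nu$ with zero output up to the start of $J_j$ form a space of dimension greater than $\iota_\nu$. One of them has $P_{\nu,j}z\ne0$. Lemma 6 supplies a pulse in $J_j$, of norm below $\varepsilon'/n$, that makes its output nonzero.

This lowers that dimension, and by causality it does not raise the other. After at most $n$ steps, both dimensions are at most $\iota_\nu$. Extend the resulting motion periodically from $[0,T]$ to obtain $l_*$. With Lemma 4, this proves item 3 and shows that $\Sigma_1$ has no invisible solution.

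*Step 3: robustness.* If item 1 fails for every ball and every constant, there are $l_n\to l_*$ and solutions of $\Sigma_1$ with $\|z_n(0)\|=1$ and $y_n\to0$. By Lemma 1, any weak limit is invisible for $l_*$, so it is zero. The sequence is therefore silent, contradicting Lemma 4(1).

Item 4 follows in the same way from Lemma 4(2). For item 2, the corresponding sequence has $\phi_n\to0$. Its weak limits vanish by Lemma 5, and then Lemma 3 applies with $K=0$. ∎

## V. Output-Feedback Controller and Closed-Loop Stability

Let $z_j=z(jT)$, and let $U_j,y_j$ be the input and the measurement on $(jT,(j+1)T)$. By Lemma 1,

$$z_{j+1}=\Phi_jz_j+\mathcal B_jU_j,\qquad y_j=\mathcal C_jz_j+\mathcal D_jU_j$$

with bounded operators. Starting from $\hat z_0=0$, define the controller and the observer by

$$
\begin{aligned}
U_j&=-\mathcal B_j^*(\mathcal B_j\mathcal B_j^*)^{-1}\Phi_j\hat z_j,\\
\hat z_{j+1}&=\Phi_j(\mathcal C_j^*\mathcal C_j)^{-1}\mathcal C_j^*(y_j-\mathcal D_jU_j)+\mathcal B_jU_j .
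\end{aligned}\tag{11}
$$

This is the usual deadbeat scheme, and it is causal.

**Theorem 3.** In the setting of Theorem 2, assume one of the following:

- both velocities are measured and $l\in\mathcal U$;
- only $y$ is measured, $\iota=0$ and $l=l_*$;
- only $y$ is measured, $\iota=0$, the plant is not balanced at $l_0$, and $l\in\mathcal U$.

Then the scalar input (11) gives

$$\sup_{t\ge0}\|z(t)\|+\|U\|_{L^2}\le C\|z(0)\|,\qquad z(t)=0\ \text{ for }t\ge2T.$$

If $X(0)$ is known, one can also achieve $X(t)=0$ for $t\ge2T$.

*Proof.* The ball $\mathcal U$ is invariant under shifts by $T$. So Theorem 2 makes the inverses in (11) bounded, uniformly in $j$. Substitution gives $\hat z_j=z_j$ for $j\ge1$, and then $z_2=0$ and $U_j=0$ for $j\ge2$.

If $X(0)$ is known, the reconstructed $z(0)$ determines $X(T)$. On the second window, use the control formula for the full state $(z,X)$. ∎

## VI. Lower Bounds

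### A. Necessity of the motion and of the time

**Theorem 4.**

1. If $l\equiv l_0$, there are initial states from which no scalar input achieves $(z,X)\to0$.
2. Let $l_0$ be nonresonant and $T<T_*$. There is $\varepsilon>0$ such that, for every $l\in\mathcal L$ with $\sup|l-l_0|<\varepsilon$, the plant (1) is neither exactly controllable nor exactly observable from $y$ on $[0,T]$, even up to finite codimension.

*Proof.* 1) Let $\zeta\ne0$ solve $(Q^2\zeta)'=D_1^T\zeta$ with $\zeta^TQ^2b=0$ at $l_0$. Integration by parts in (1) shows that

$$\int_0^{l_0}\zeta^T(q_t-D_2q)\,dx+\zeta(0)^TQ(0)^2E_2^{-1}(V-E_1X)$$

is constant in time for every input. This is a nonzero bounded functional of $(z,X)$.

2) Join two points of $[0,T]$ when they differ by $\tau_1$ or $\tau_2$. Each such edge is a step of the rotation (8) on $[0,T_*)$. Take an orbit avoiding $0$ and $T$. It is dense in both directions, so the gap $(T,T_*)$ cuts it into finite paths. Let $t_0,\dots,t_m\in(0,T)$ be one of them. Each point $t_j\pm\tau_i$ is either an adjacent vertex or lies outside $[0,T]$.

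We have $|F_i(t)-t-\tau_i|\le C\varepsilon$. Take $\varepsilon$ and an interval $J_0\ni t_0$ small, and follow the path with $F_1$ and $F_2^{-1}$. This gives disjoint intervals $J_0,\dots,J_m\subset(0,T)$. Each $F_i^{\pm1}(J_j)$ is either an adjacent interval or is disjoint from $[0,T]$.

Extend any $f\in L^2(J_0)$ along the path by (4), and by zero to the rest of $[0,T]$. It satisfies both relations (4) whenever the two times lie in $[0,T]$. So $(f,-f)$ is the restriction of the traces $(f_1,f_2)$ of a decoupled solution.

The decoupled system thus has an infinite-dimensional invisible space. By Lemma 2, an orthonormal sequence of such initial states is silent for $\Sigma_\nu$. This applies to both values of $\nu$. ∎

### B. The second sensor cannot always be removed

Call an output feedback, linear or not and started from a fixed internal state, *noise-continuous* if it has the following two properties. The closed loop has unique solutions. Moreover, for every $T$ and for the plant initially at rest, measurement noise tending to zero in $L^2(0,T)$ produces inputs tending to zero in $L^2(0,T)$. The feedback (11) is noise-continuous.

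**Theorem 5.** Let $Q,D_1,D_2$ be constant, and let the plant be balanced, that is,

$$D_{2,11}=D_{2,22}=\beta,\qquad D_{1,11}/c_1^2=D_{1,22}/c_2^2=2\gamma .\tag{12}$$

There is a dense $G_\delta$ set $\mathcal G\subset\mathcal L$ such that, for every $l\in\mathcal G$:

1. The plant is not exactly observable from $y$ on any interval $[0,T]$.
2. If a noise-continuous feedback from $y$, possibly with two independent forces, achieves $\|z(t)\|\le\Upsilon e^{-\sigma t}\|z(0)\|$ for all $z(0)$ when $X(0)=0$, then $\sigma\le-\beta/2$.

*Proof.* By (5), the functions $\tilde f_i=e^{-\beta t/2+\gamma l(t)}f_i$ satisfy

$$\tilde f_i\circ F_i=-\tilde f_i .\tag{13}$$

Let $\mathcal O_n$ be the set of $l\in\mathcal L$ for which some continuous $\psi$ satisfies

$$\max_i\|\psi\circ F_i+\psi\|_{L^2(0,n)}<\frac1n,\qquad
\max_{0\le t\le n}\Big(\Big|\int_0^t\psi\Big|+\Big|\int_0^t(\psi^2-1)\Big|\Big)<\frac1n .\tag{14}$$

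Since $\psi$ is continuous, (14) persists under uniformly small changes of $l$. In particular, $\mathcal O_n$ is open.

*Step 1: $\mathcal O_n$ is dense.* Condition (14) involves $l$ only on a bounded interval. On a larger one, approximate a given motion in the Lipschitz norm by a piecewise linear function with slopes $v_j$.

The affine forms $c_i\pm v_j$ in the variables $v_j$ are pairwise nonproportional. So for almost every choice of slopes, their values are multiplicatively independent. Fix such a choice. These numbers freely generate an abelian group $\Gamma\subset(0,\infty)$. Define a character of $\Gamma$ by

$$\epsilon(c_i+v_j)=-1,\qquad \epsilon(c_i-v_j)=1.$$

On $[0,n]$, each $F_i$ has finitely many affine pieces $t\mapsto\alpha t+s$. Their slopes are $\alpha=(c_i+v_j)/(c_i-v_{j'})$, so $\epsilon(\alpha)=-1$.

Let $\Lambda\subset\Gamma$ consist of the elements whose exponents all lie in $\{0,\dots,m-1\}$. Then $|\alpha\Lambda\,\triangle\,\Lambda|\le4|\Lambda|/m$. Put

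$$\psi(t)=\sqrt{2/|\Lambda|}\ \sum_{\lambda\in\Lambda}\epsilon(\lambda)\cos(\lambda\omega t).$$

By Dirichlet's simultaneous approximation theorem, we can let $\omega\to\infty$ so that $\lambda\omega s\to0$ modulo $2\pi$, for all $\lambda\in\Lambda$ and all intercepts $s$. On each piece,

$$\psi(\alpha t+s)=-\sqrt{2/|\Lambda|}\ \sum_{\lambda\in\alpha\Lambda}\epsilon(\lambda)\cos(\lambda\omega t)+o(1).$$

In $\psi\circ F_i+\psi$, only the terms indexed by $\alpha\Lambda\triangle\Lambda$ survive. Cosines with distinct $\lambda$ become orthogonal on every interval as $\omega\to\infty$. Therefore

$$\limsup\|\psi\circ F_i+\psi\|^2_{L^2(0,n)}\le4n/m,$$

and the second quantity in (14) tends to zero. Taking $m>4n^3$ and then $\omega$ large gives (14).

Now round the corners on a small enough scale, and join the result to the given motion by a cutoff. This preserves (14) and yields a $C^1$ approximation. By Baire's theorem, $\mathcal G=\bigcap_n\mathcal O_n$ is dense.

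*Step 2: almost invisible solutions.* Let $l\in\mathcal G$, with functions $\psi_n$ as in (14). Let $\tilde f_{n,i}$ solve (13) and equal $(-1)^i\psi_n$ on $(0,F_i(0))$. Iterating (13) and (14) gives $\tilde f_{n,i}-(-1)^i\psi_n\to0$ in $L^2_{\rm loc}[0,\infty)$. Also $\psi_n\rightharpoonup0$, and $\psi_n^2dt$ converges to Lebesgue measure.

Let $z_n$ be the free solutions of the plant with these decoupled initial states. By Lemma 2 and (6), for every $T$,

$$y_n\to0\text{ in }L^2(0,T),\qquad \limsup\|z_n(0)\|\le C_0,\qquad \liminf\|z_n(T)\|\ge c_0e^{\beta T/2}.$$

The constants $c_0,C_0>0$ are independent of $T\ge0$. This proves item 1.

*Step 3: the closed loop.* The plant is linear. So the closed-loop solution from $z_n(0)$ is $z_n$ plus the closed-loop response from rest to the measurement noise $y_n$. That response tends to zero at time $T$. Hence $c_0e^{\beta T/2}\le\Upsilon C_0e^{-\sigma T}$ for every $T$, and $\sigma\le-\beta/2$. ∎

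Theorems 2 and 5 together give an exact criterion.

**Corollary 1.** Let $Q,D_1,D_2$ be constant with $c_1/c_2\notin\mathbb Q$. Let $\iota=0$ at $l_0$, and let $T>T_*$. The motions for which one force gives exact controllability on $[0,T]$ have nonempty interior in $\mathcal L$. The motions for which one sensor gives exact observability have nonempty interior if and only if (12) fails.

The asymmetry comes from the exponent $\nu$ in (10). The adjoint output carries a Doppler factor that differs between the two waves, while the measured velocity carries none.

**Example.** Take $D_1=D_2=0$, $E_1=-I$, $E_2=I$ and constant speeds with $c_1/c_2\notin\mathbb Q$. Then $\kappa=0$, $\iota=0$ and $\beta=0$. Along $l_*$, one force and one sensor remove the vibration in finite time. Along every motion in $\mathcal U$, one force and two sensors do so. Along a generic motion in $\mathcal U$, no noise-continuous feedback with two forces and one sensor is even exponentially stabilizing.

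## VII. Application to the Construction Vessel

For the vessel coefficients in [1], $\det E_2=(EA_a\bar\phi(0)/M_L)^2$, which is nonzero when the steady angle $\bar\phi(0)$ is nonzero. The longitudinal speed is constant, and the lateral speed is analytic and nonconstant. Hence all but countably many lengths are nonresonant.

The tabulated dampings satisfy $c_u\ne c_v$, so the plant is not balanced. At nonresonant lengths with $\iota=0$, Theorem 3 therefore gives scalar output feedback on an open set of motions. Since $c_1\approx1921$ m/s and $l_0<1210$ m, the threshold $T_*$ exceeds the lateral round-trip time by less than $1.3$ s.

Our count of inputs refers to $U_1,U_2$ in the general plant of [1]. Their conversion to crane forces there adds static loads and terms proportional to $\dot l\,q_t(l(t),t)$. That conversion is outside the present model.

## VIII. Conclusion and Future Work

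Under Assumptions 1 and 2 and at a nonresonant length, a small winch motion replaces one actuator, with sharp control time $\tau_1+\tau_2$. If the exceptional mode is absent, it also replaces one sensor. For balanced constant-coefficient plants, the second saving is confined to a meagre set of motions.

We have not treated round-trip ratios that are rational on a whole interval of lengths, or the analogue of Theorem 5 for variable speeds. We give no estimate of the gains as the motion shrinks, and we do not claim that the settling time $2T$ is optimal.

## Appendix

**Proof of Lemma 1.** This is the standard method of characteristics; see [13] for fixed domains. Since $|\dot l|<c_i$, both boundaries are noncharacteristic. Integration along characteristics gives a Volterra equation, which is a contraction in $C_tL^2_x$ on short time intervals. Both boundary conditions can be solved for either $p$ or $r$, so time can be reversed.

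On a curve transversal to its own characteristics, each component equals a reparametrized initial or boundary value plus an integral of the source. This gives the trace bounds. All constants depend only on the coefficients, the time interval, $\inf l$ and $\sup|\dot l|$.

For the last assertion, extract weak limits of the states and traces. Pass to the limit in Green's formula and in the boundary conditions, whose coefficients converge uniformly. Uniqueness identifies the limit. ∎

**Proof of Lemma 2.** By Lemma 1, $W_n$ is bounded in $H^1_{\rm loc}$ and weakly null. So it tends to zero locally uniformly.

Follow a reflected characteristic from a given point to $t=0$. The value of $z_n-z_n^0$ is a sum of a bounded number of terms with bounded coefficients. Each term is a value of $W_n$ or an integral $\int w\,\zeta_n$ along a characteristic segment. Here $w$ is a fixed smooth weight, and $\zeta_n$ is a component of $z_n$ from a different family.

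The four speeds $\pm c_1,\pm c_2$ are distinct. Hence two of the functions $t\pm\theta_i(x)$ give coordinates $(\xi,\xi')$, with $\xi$ constant on the segment and $\xi'$ constant on the characteristics of $\zeta_n$. By the equation, $\partial_\xi\zeta_n$ is bounded in $L^2$.

On each coordinate rectangle inside the limiting domain, the function $\xi\mapsto\int w\zeta_n\,d\xi'$ is therefore bounded in $H^1$ and weakly null. So it tends to zero uniformly.

Given $\eta>0$, a fine grid provides finitely many such rectangles whose full crossings cover every segment, except for pieces of total length at most $\eta$. By the trace bound in Lemma 1, those pieces contribute $O(\sqrt\eta)$. Let $n\to\infty$ and then $\eta\to0$. ∎
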